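# Projections and Separable Ranking Functions for Termination Analysis in Generalized Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper presents a termination test for generalized plans whose actions change counters by fixed amounts and whose edge conditions are conjunctions of lower and upper bounds on counters. The hierarchical sieve of Srivastava (2023) is sound for such plans, but it uses only the condition that counters stay non-negative. Our test uses all of the conditions. We prove that it is sound for every such plan, and that it runs in polynomial time when the effects on counters with upper bounds are written in unary. It is complete when at most one counter has upper bounds; with two such counters termination is undecidable. For any number of counters, it succeeds whenever the plan has a ranking function that is a sum of arbitrary functions, each depending on the control state and one counter. The existence of such a ranking function is decidable within the same time bound, and Presburger-definable lexicographic functions always suffice.

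## 1. Introduction

A generalized plan is useful only if its loops end. Systems that learn or search for such plans therefore need a termination test that can be run on every candidate. Each terminating candidate that the test fails to recognize is lost to the search.

Srivastava (2023) gave such a test, the hierarchical sieve, for finite-memory policies (FMPs) with deterministic effects on counters. The main theorem of that paper is that the test is sound. The test is incomplete, its stated running time is exponential, and it uses only the non-negativity of counters. If all edge conditions are lower bounds, the theory of vector addition systems provides a complete polynomial-time test (Kosaraju & Sullivan, 1988; Brázdil et al., 2018). Neither method can use a condition such as $x=0$, although this is how a policy typically leaves a loop.

We develop a test, the *projection sieve*, that uses these conditions. Edge conditions are taken to be conjunctions of bounds, and a variable is *tested* if some edge bounds it from above. We prove three results.

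1. The test is sound for any number of tested variables. Its running time is polynomial in the size of the policy and in the largest absolute effect on a tested variable. All other numbers may be written in binary.
2. The test is complete when at most one variable is tested, however many other variables there are. It accepts every policy that the hierarchical sieve accepts.
3. The test accepts every policy with a *separable* ranking function $\sum_x f_x(q,s(x))$, where $q$ is the control state and $s(x)$ is the value of $x$. The summands need not be linear, monotone or computable, and they may be ordinal-valued. The existence of such a function is decidable within the same time bound.

The main idea is to project the policy onto each variable and to compare how often the projections can use each edge. The difficulty is that a non-terminating policy may have no periodic execution, so the projections need not share a loop. We show that they must nevertheless share a vector in the cones generated by their loops. A duality theorem then shows that these cones meet only at zero exactly when a separable ranking function exists.

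Sec. 2 discusses related work and Sec. 3 defines the problem. Sec. 4 presents the algorithm, Sec. 5 proves the results, and Sec. 6 concludes.

## 2. Related Work

### 2.1 Termination of Generalized Plans

The Sieve algorithm (Srivastava et al., 2011) is sound and complete when effects are qualitative, that is, of unspecified size. It underlies later work on qualitative numeric planning (Bonet & Geffner, 2020) and on policy learning (Drexler et al., 2026). Srivastava (2023) treated effects of fixed size and listed the use of edge conditions as future work.

### 2.2 Vector Addition Systems

An FMP without tested variables is essentially a vector addition system with states. Its termination from all initial values is decidable in polynomial time by adapting the algorithm of Kosaraju and Sullivan (1988); see Brázdil et al. (2018) and Zuleger (2020). We claim no novelty for this case.

For one zero test, Bonnet et al. (2012) decide repeated reachability of a control state by a reduction to reachability, for which the general upper bound is Ackermannian (Guttenberg et al., 2025). Decidability for one tested variable can be derived from their work; our contribution in this case is the polynomial bound. Chatterjee and Velner (2013) solve multidimensional mean-payoff problems on pushdown graphs in polynomial time. A non-negative mean payoff does not keep counters non-negative, so their result does not decide termination.

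### 2.3 Ranking Functions and Projections

Complete methods are known for finding lexicographic *linear* ranking functions (Alias et al., 2010; Ben-Amram & Genaim, 2014); Ben-Amram et al. (2025) give a survey. We know of no earlier decision procedure for sums of unrestricted one-variable functions.

Our proofs borrow several ideas. Coupling projections through edge counts, and dually through weights that sum to zero, is the idea of operator counting and general cost partitioning (Pommerening et al., 2015), here applied to infinite projections and to termination. Alternating linear programming with a connectivity check follows Kosaraju and Sullivan (1988) and Fraca and Haddad (2015). We also use repeating heads of pushdown systems (Bouajjani et al., 1997) and the standard cutting of one-counter paths at last visits (Valiant & Paterson, 1975).

## 3. Problem Formulation

Let $\mathcal V$ be a finite non-empty set of variables over $\mathbb N$.

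**Definition 1.** A *finite-memory policy* $\Phi$ consists of a finite directed multigraph $(Q,E)$, called the control graph, and a set $Q_0\subseteq Q$ of initial control states. For each edge $e$ and variable $x$, it specifies an effect $D_x(e)\in\mathbb Z$ and an interval $I_{e,x}=\{n\in\mathbb N: l\le n\le u\}$. Here $0\le l\le u\le\infty$ and $l+D_x(e)\ge0$.

A *configuration* is a pair $(q,s)\in Q\times\mathbb N^{\mathcal V}$. An edge $e$ from $p$ to $q$ gives a *step* from $(p,s)$ to $(q,s')$ if $s(x)\in I_{e,x}$ and $s'(x)=s(x)+D_x(e)$ for all $x$. An *execution* is a sequence of consecutive steps that starts in $Q_0\times\mathbb N^{\mathcal V}$. The policy is *terminating* if every execution is finite.

The policies of Srivastava (2023) have one initial control state, and their edges may carry Boolean combinations of bounds and sets of actions. Converting conditions to disjunctive normal form and splitting edges gives the form above. This can enlarge a policy exponentially. The size $|\Phi|$ is measured after the conversion, with numbers in binary.

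A variable $x$ is *tested* if some $I_{e,x}$ is finite. Let $M$ be the maximum of $1$ and all $|D_x(e)|$ with $x$ tested. We regard $D_x$ as a vector in $\mathbb Z^E$.

## 4. Determining Termination of Finite Memory Policies

### 4.1 Projections and Their Cones

Fix a variable $x$. An *arc* for $x$ is a pair $(e,n)$ with $n\in I_{e,x}$. If $e$ goes from $p$ to $q$, this arc has label $e$ and goes from the vertex $(p,n)$ to the vertex $(q,n+D_x(e))$.

**Definition 2.** The *projection* $G_x$ is the set of arcs for $x$ whose start vertex is reachable from $Q_0\times\mathbb N$ by such arcs.

Every execution induces a path with the same labels in each projection. For a finite path or word $\pi$, its *Parikh vector* $\Psi(\pi)\in\mathbb N^E$ counts the occurrences of each label.

**Definition 3.** Let $H$ be a set of arcs for $x$. A *period* of $H$ is a non-empty word $\rho$ such that $\rho^\omega$ labels an infinite path in $H$. The cone $K(H)$ consists of all finite non-negative rational combinations of Parikh vectors of periods of $H$, including $0$. We put
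$$K=\bigcap_{x\in\mathcal V}K(G_x).$$

The next example shows why single periods cannot replace cones.

**Example 1.** The following policy, with $Q_0=\{q_0\}$, never terminates.

| Edge | Control | Condition | Effect |
|---|---|---|---|
| $e_1$ | $q_0\to q_0$ | $y\ge1$ | $x+2,\ y-1$ |
| $e_2$ | $q_0\to q_1$ | $y=0$ | $x+1$ |
| $e_3$ | $q_1\to q_1$ | $x\ge1$ | $x-1,\ y+1$ |
| $e_4$ | $q_1\to q_0$ | $x=0$ | none |

No period of $G_x$ has a Parikh vector proportional to that of a period of $G_y$. Periods without $e_2$ are powers of $e_1$ in $G_x$ and powers of $e_3$ in $G_y$. A period with $e_2$ passes both tests, so a common vector $\varphi$ would satisfy $D_x\cdot\varphi=D_y\cdot\varphi=0$. This contradicts $(D_x+D_y)\cdot\varphi=\varphi(e_1)+\varphi(e_2)>0$. The cones do meet: $e_2e_3e_4$ is a period of $G_x$, and $e_2e_4$ and $e_3$ are periods of $G_y$.

### 4.2 Separable Ranking Functions

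A *rank domain* is a commutative monoid with a well-founded strict partial order $\prec$ such that $\alpha\prec\beta$ implies $\alpha+\gamma\prec\beta+\gamma$. Examples are $\mathbb N^k$ with the lexicographic order, and ordinals with the natural sum.

**Definition 4.** A step from $(p,s)$ along $e$ is *locally reachable* if $(e,s(x))\in G_x$ for every $x$. A *separable ranking function* is a family of maps $f_x$ from $Q\times\mathbb N$ to one rank domain such that
$$F(q,s)=\sum_{x\in\mathcal V}f_x(q,s(x))$$
decreases strictly on every locally reachable step.

All steps of executions are locally reachable, so such a function proves termination. Lexicographic linear ranking functions with non-negative integer coefficients are a special case.

### 4.3 The Projection Sieve Algorithm

Let $\circ$ be an auxiliary variable, not in $\mathcal V$, that no edge changes or constrains. The periods of $G_\circ$ are the non-empty closed walks of the control graph that are reachable from $Q_0$. An *anchor* is a tested variable or $\circ$.

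**Definition 5.** A *witness* for an anchor $a$ is a period $\rho$ of $G_a$ with $\Psi(\rho)\in K$. For $S\subseteq E$, let $W_a(S)$ be the set of edges that occur in some witness for $a$ that uses only edges of $S$.

**Algorithm 1 (projection sieve).**

1. Set $S\leftarrow E$.
2. For each anchor $a$ in turn, set $S\leftarrow W_a(S)$.
3. Repeat line 2 until $S$ no longer changes. Call the result $S^*$.
4. Return "terminating" if $S^*=\emptyset$, and "unknown" otherwise.

Theorem 2 shows how to compute $W_a(S)$.

## 5. Results

Sec. 5.1 proves soundness, the time bound and the duality theorem, and combines them in Theorem 4. Sec. 5.2 compares the test with earlier methods and describes its limits.

### 5.1 Theoretical Analysis and Results

For an anchor $a$, let $\Phi^a$ be the policy obtained by erasing the upper bounds on all variables other than $a$.

**Lemma 1.**

- (a) If $\rho$ is a period of any projection and $y$ is untested, then $\Psi(\rho)\in K(G_y)$ if and only if $D_y\cdot\Psi(\rho)\ge0$.
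- (b) If $\rho$ is a witness for $a$, then $\Phi^a$ has an execution labeled $\pi\rho^\omega$ for some $\pi$.
- (c) $K\ne\{0\}$ if and only if $W_\circ(E)\neq\emptyset$.

*Proof.* A period of $G_y$ cannot decrease $y$, so $D_y\cdot\varphi\ge0$ on $K(G_y)$ for every variable $y$. Conversely, let $\pi$ be a walk from $Q_0$ to the start of $\rho$. If $D_y\cdot\Psi(\rho)\ge0$, then the cumulative effect on $y$ along $\pi\rho^\omega$ is bounded below. A large initial value of $y$ therefore meets all lower bounds. This proves (a).

For (b), choose $\pi$ so that $\pi\rho^\omega$ labels a path in $G_a$ from $Q_0\times\mathbb N$. Give all other variables large initial values.

For (c), a witness gives a non-zero vector of $K$. Conversely, let $0\ne\varphi\in K$. Every period used in a representation of $\varphi$ lies within one connected component of the support of $\varphi$. Hence the restriction of $\varphi$ to one component is still in $K$. This restriction is a circulation with connected support, reachable from $Q_0$. By Euler's theorem, a positive multiple of it is the Parikh vector of a closed walk, which is a witness for $\circ$. ∎

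#### Periodic sets of arcs

A set $H$ of arcs for $x$ is *$m$-periodic* if $m\ge1$, $m\ge|D_x(e)|$ for all $e$, and
$$(e,n)\in H\iff(e,n+m)\in H\qquad\text{for all }e\text{ and all }n\ge m.$$
It is *periodic* if this holds for some $m$. The vertex $(q,n)$ then has *level* $\lfloor n/m\rfloor$ and *phase* $(q,n\bmod m)$. An arc changes the level by at most one. A path at positive levels can be shifted by whole levels as long as it stays at positive levels.

The *phase graph* is the finite graph on phases formed by the arcs that start at positive levels, up to shifts. The *weight* of an arc is its change of level. Every finite walk in the phase graph lifts to a path in $H$ from any sufficiently high level. Thus a non-empty closed walk of weight at least zero gives a period of $H$, and one of weight zero gives a closed path in $H$.

We use two classical results. The Parikh vectors of a context-free language form a *semilinear* set, that is, a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$ (Parikh, 1966). The semilinear sets are exactly those definable in Presburger arithmetic (Ginsburg & Spanier, 1966), which we call *definable*. In particular, a set of arcs is periodic if and only if it is definable.

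**Fact 1.** If $H$ is periodic and $p,q\in Q$, then the set of triples $(n,n',\Psi(\pi))$, where $\pi$ is a path in $H$ from $(p,n)$ to $(q,n')$, is definable.

Indeed, with new letters $\$$ and $\#$, the words $\$^n\pi\#^{n'}$ are accepted by a pushdown automaton that keeps the level on its stack. The set of all arcs for $x$ is periodic, so Fact 1 shows that $G_x$ is periodic.

#### Soundness

The next lemma shortens one path so that it ends where another does, while removing only a vector of the cone.

**Lemma 2.** Let $H$ be $m$-periodic, and let $\pi_1,\pi_2,\dots$ be finite paths in $H$, each of which visits level $0$. There is an infinite set $J$ of indices with the following property. For all $j<k$ in $J$, some path $\pi$ in $H$ goes from the first vertex of $\pi_k$ to the last vertex of $\pi_j$ and satisfies $\Psi(\pi_k)-\Psi(\pi)\in K(H)$.

*Proof.* If infinitely many of the paths end at the same vertex, let $J$ index these paths and take $\pi=\pi_k$. Otherwise, discard the finitely many paths that end at level $0$.

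Consider a path that ends at level $\ell\ge1$, and let $v_i$ be its last visit to level $i$, for $1\le i\le\ell$. Since the path visits level $0$, these visits exist and occur in this order. For $1\le i<\ell$, call the subpath from $v_i$ to $v_{i+1}$ the $i$-th *stair*. It rises by one level and never goes below level $i$. Its *type* is the pair of phases of its endpoints. The types of the successive stairs form a word over a finite alphabet.

Pass to an infinite subsequence in which the phase of $v_1$ is constant and the phase of the last vertex is constant. By Higman's lemma (Higman, 1952), there is a further infinite subsequence in which each type word is a scattered subword of all later ones. Let $J$ index this subsequence.

For $j<k$ in $J$, match the stairs of $\pi_j$, in order, with stairs of $\pi_k$ of the same types. Each maximal block of unmatched stairs of $\pi_k$ starts and ends in the same phase. For the initial and final blocks this follows from the two phases that we fixed. Each block also stays at positive levels and rises, so its label is a period of $H$.

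Delete these blocks from $\pi_k$, and shift the $i$-th matched stair to start at level $i$. The result is a path $\pi$ in $H$ that ends at the same level and phase as $\pi_j$. The difference $\Psi(\pi_k)-\Psi(\pi)$ is the sum of the Parikh vectors of the deleted blocks. ∎

For an infinite path $\xi$, let $\xi[t,t']$ be its segment between positions $t$ and $t'$.

**Lemma 3.** Let $\xi$ be an infinite path in a periodic set $H$.

- (a) There is an infinite set $T$ of positions such that the label of $\xi[t,t']$ is a period of $H$ for all $t<t'$ in $T$.
- (b) Every infinite set $T$ of positions has an infinite subset $T'$ such that $\Psi(\xi[t,t'])\in K(H)$ for all $t<t'$ in $T'$.

*Proof.* Suppose that $\xi$ visits level $0$ finitely often. Every infinite set of positions has an infinite subset, beyond the last such visit, on which the phase is constant and the level is non-decreasing. All segments between these positions give periods. This proves both parts.

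Otherwise, $\xi$ visits some vertex of level $0$ infinitely often, and these visits prove (a). For (b), choose $t_0<t_1<\cdots$ in $T$ so that each $\pi_k=\xi[t_{k-1},t_k]$ visits level $0$. Take $J$ from Lemma 2 and put $T'=\{t_k:k\in J\}$.

For $j<k$ in $J$, let $\pi$ be the path given by Lemma 2. Then $\xi[t_j,t_{k-1}]\,\pi$ is a closed path, so its Parikh vector is in $K(H)$. Adding $\Psi(\pi_k)-\Psi(\pi)\in K(H)$ gives $\Psi(\xi[t_j,t_k])$. ∎

Part (b) applies to any infinite set of positions. This allows us to align all of the projections.

**Theorem 1.** In every execution of $\Phi$, each edge outside $S^*$ occurs finitely often.

*Proof.* Take an infinite execution, and let $E_\infty$ be the set of edges that it uses infinitely often. Fix an anchor $a$, and apply Lemma 3(a) to the induced path in $G_a$. Thin the resulting set of positions so that the set of edges used between any two of them is exactly $E_\infty$. Then apply Lemma 3(b) to the induced path in $G_x$, for each $x\in\mathcal V$ in turn.

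Any two positions in the final set delimit a witness for $a$ whose set of edges is $E_\infty$. Hence $E_\infty\subseteq S$ implies $E_\infty\subseteq W_a(S)$. By induction along the algorithm, $E_\infty\subseteq S^*$. ∎

#### Running time

We represent periods by context-free grammars.

**Lemma 4.** For each anchor $a$, one can construct grammars for languages $L_1,\dots,L_r\subseteq E^*$, in time polynomial in $|\Phi|$ and $M$, such that:

- (a) each $L_i$ is closed under concatenation, and its non-empty words are periods of $G_a$;
- (b) for each period $\rho$ of $G_a$, some $L_i$ contains a word whose Parikh vector is a positive multiple of $\Psi(\rho)$.

*Proof.* We first simulate $G_a$ by a pushdown automaton. Choose the least $b\ge1$ such that $2^b$ exceeds all finite endpoints of the intervals $I_{e,a}$. A value $n$ is stored as its $b$ lowest bits, least significant on top, above $\lfloor n/2^b\rfloor$ markers and a bottom symbol.

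To increment $n$, pop the ones at the top, at most $b$ of them, and count them in the finite control. Then change the next bit to one, or push a marker if all $b$ bits were popped. Finally, push back as many zeros as were counted. Decrements are symmetric.

To test whether $n$ equals an endpoint $c$, pop bits while they agree with those of $c$. If all $b$ bits agree, check for the bottom symbol. Then restore the popped bits. They are determined by $c$ and their number, so this needs only $O(b)$ control states.

The control also records the current state in $Q$ and the position of $n$ relative to the endpoints. There are $O(|E|)$ such positions, and equality tests update the position after each unit change. The automaton starts with any number of silent increments and chooses a state in $Q_0$. It then repeatedly reads an enabled edge $e$ and makes $|D_a(e)|\le M$ unit changes. It has polynomial size, and the infinite words that it reads are the labels of the infinite paths in $G_a$ from $Q_0\times\mathbb N$.

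A *head* is a pair $(p,\gamma)$ of a state of the automaton and a top stack symbol. For each reachable head, take the language read by runs that start in state $p$ with stack $\gamma$ and end with head $(p,\gamma)$. The standard conversion from automata to grammars yields the reachable heads and grammars for these languages in polynomial time. Such runs can be concatenated and repeated above any stack, which proves (a).

For (b), take a run that reads $\pi\rho^\omega$ for some $\pi$. At infinitely many moments, its stack is no higher than at any later moment. Choose two such moments, after $\pi$ has been read, that have the same head and between which the number of letters read is a positive multiple of $|\rho|$. The word read between them has the required properties. ∎

We also use the following characterization (Esparza, 1997; Verma et al., 2005).

**Fact 2.** Consider a context-free grammar whose start symbol occurs on no right-hand side, and let $z$ assign a natural number to each production. Then $z$ counts the productions used by some finite collection of complete derivations if and only if:

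- (F1) with productions weighted by $z$, each nonterminal other than the start symbol occurs equally often on left-hand and right-hand sides;
- (F2) every production with positive count is reachable from the start symbol through productions with positive counts.

**Theorem 2.** Each set $W_a(S)$, and hence $S^*$, can be computed in time polynomial in $|\Phi|$ and $M$.

*Proof.* Fix one language $L_i$ of the anchor $a$, and call its grammar the *anchor grammar*. For each tested $x$, also take a grammar for the union of the languages of $x$. Give these grammars disjoint nonterminals and fresh start symbols. Delete all productions that contain a letter outside $S$.

Introduce a rational unknown $z_t\ge0$ for each production $t$, and impose these homogeneous linear constraints:

- (F1) holds in each grammar;
- all grammars produce the same vector $\varphi$ of letter counts;
- $D_y\cdot\varphi\ge0$ for each untested $y$.

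Repeat the following two deletions until neither applies. Delete every production that is zero in all solutions. Delete every production that is not reachable from its start symbol through the remaining productions. This requires polynomially many linear programs of polynomial size.

We claim that the letters in the remaining productions of the anchor grammar are exactly the edges that occur in witnesses in $L_i\cap S^+$.

Let $\rho$ be such a witness. By Lemma 4(b), there is an integer $k\ge1$ such that, for each tested $x$, the vector $k\Psi(\rho)$ is a sum of Parikh vectors of words in the languages of $x$. These words use only letters of $S$. Their derivations, together with $k$ derivations of $\rho$, give a solution that satisfies (F2). No production in its support is ever deleted.

Conversely, at the end every remaining production is positive in some solution. Adding and scaling these solutions gives an integer solution that is positive on all remaining productions. It satisfies (F2), so Fact 2 gives a collection of derivations in each grammar. Concatenate the words derived in the anchor grammar. The result contains every letter in the remaining productions of that grammar, and has Parikh vector $\varphi$. If it is non-empty, Lemmas 4(a) and 1(a) show that it is a witness in $L_i\cap S^+$.

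This proves the claim. By Lemma 4, the union of these sets of letters over $i$ is $W_a(S)$. Finally, Algorithm 1 executes line 2 at most $|E|+1$ times. ∎

#### Duality with separable ranking functions

The cones $K(H)$ need not be finitely generated, so we cannot apply Farkas' lemma to them directly. The next lemma provides finite substitutes. Let $C(H)\subseteq K(H)$ be the cone generated by the Parikh vectors of closed paths in $H$.

**Lemma 5.** For periodic $H$, there are finite lists $\mathcal C(H)$ and $\mathcal U(H)$ of vectors in $\mathbb N^E$ such that:

- (a) $\mathcal C(H)$ spans the same linear space as $C(H)$, and every combination of its members with all coefficients positive and rational lies in $C(H)$;
- (b) $\mathcal U(H)\subseteq K(H)$, and every vector of $K(H)$ is a non-negative combination of members of the two lists.

*Proof.* By Fact 1, the Parikh vectors of closed paths form a finite union of sets $b+\mathbb Np_1+\dots+\mathbb Np_r$. Let $\mathcal C(H)$ list the vectors $b,p_1,\dots,p_r$ of each of these sets. The spans agree because $p_i=(b+p_i)-b$. Given positive rationals $\lambda,\mu_1,\dots,\mu_r$, choose an integer $t\ge1/\lambda$ such that all $t\mu_i$ are integers. Then
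$$\lambda b+\sum_i\mu_ip_i=\frac1t\Big(b+\sum_it\mu_ip_i\Big)+\Big(\lambda-\frac1t\Big)b\in C(H).$$
Summing over the sets proves (a).

Let $\mathcal U(H)$ list the Parikh vectors of the simple cycles of positive weight in the phase graph. These vectors lie in $K(H)$. It remains to express the Parikh vector of a period $\rho$.

If $\rho$ has effect zero on the variable, it labels a closed path, and we are done. Otherwise its effect is positive, and $\rho^m$ labels a closed walk $\gamma$ of positive weight in the phase graph. Decompose $\gamma$ into simple cycles. Let $g_+$, $g_0$ and $g_-$ be the summed Parikh vectors of the cycles of positive, zero and negative weight. Let the positive cycles have total weight $\alpha$ and the negative ones $-\beta$, so that $\alpha>\beta\ge0$.

If $\beta=0$, then $\Psi(\gamma)=g_++g_0$ with $g_0\in C(H)$, as required. If $\beta>0$, take $\beta$ copies of each positive cycle and $\alpha$ copies of each other cycle. These form a circulation of weight zero with the same connected support as $\gamma$. An Euler tour of it lifts to a closed path in $H$. Therefore
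$$\alpha\Psi(\gamma)=\big(\beta g_++\alpha g_0+\alpha g_-\big)+(\alpha-\beta)g_+$$
is a vector of $C(H)$ plus a non-negative combination of $\mathcal U(H)$. ∎

We next turn an inequality that is valid on $K(H)$ into a function of one variable.

**Lemma 6.** Let $H$ be periodic, and let $w\in\mathbb Z^E$ satisfy $w\cdot\varphi\ge0$ for all $\varphi\in K(H)$. There are definable functions $r:Q\times\mathbb N\to\mathbb N^2$ and $h:Q\times\mathbb N\to\mathbb N$ such that, for every arc of $H$ from $v$ to $v'$ with label $e$:

- $r(v')\le r(v)$ lexicographically;
- if $r(v')=r(v)$, then $h(v')-h(v)\le w(e)$.

*Proof.* Let $A(v)$ be the set of level-0 vertices reachable from $v$ in $H$. Let $B(v)$ be the set of level-0 vertices from which $v$ is not reachable. Both sets are finite and can only shrink along an arc. Put $r_1(v)=|A(v)|+|B(v)|$.

Call $v$ *grounded* if $A(v)\not\subseteq B(v)$, that is, if its strongly connected component contains a level-0 vertex. All level-0 vertices are grounded. Put $r_2(v)=0$ for grounded $v$. For other $v$, let $r_2(v)$ be the number of phases reachable from the phase of $v$ in the phase graph.

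An arc that preserves $r_1$ preserves $A$ and $B$. Its endpoints are therefore either grounded and in the same component, or both ungrounded and at positive levels. In either case $r_2$ does not increase. So $r=(r_1,r_2)$ has the first property.

Call an arc *flat* if it preserves $r$, and define
$$h(v)=\sup\{-w\cdot\Psi(\pi):\pi\text{ is a finite path of flat arcs from }v\}.$$
The empty path gives $h(v)\ge0$. A flat arc gives $h(v)\ge-w(e)+h(v')$. We must show that $h(v)$ is finite.

*Case 1: $v$ is grounded.* Flat paths from $v$ stay in its component. Choose a level-0 vertex $v_0$ in this component and a path $\sigma$ from $v_0$ to $v$. Suppose that flat paths $\pi_1,\pi_2,\dots$ from $v$ satisfy $w\cdot\Psi(\pi_k)\to-\infty$. Apply Lemma 2 to the paths $\sigma\pi_k$. Fix $j\in J$ and a path $\tau$ from the end of $\pi_j$ to $v_0$.

For $k>j$ in $J$, let $\pi$ be the path given by Lemma 2. Then $\pi\tau$ is closed. Since $w$ is non-negative on $K(H)$,
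$$w\cdot\Psi(\sigma\pi_k)\ge w\cdot\Psi(\pi)\ge-w\cdot\Psi(\tau).$$
The last term does not depend on $k$, a contradiction.

*Case 2: $v$ is ungrounded, at level $\ell$.* A flat path from $v$ gives a walk of weight at least $-\ell$ within one strongly connected component $Z$ of the phase graph.

Suppose that $Z$ has a cycle of positive weight. We can extend the walk to a closed walk of non-negative weight by appending a number of arcs bounded in terms of $\ell$ and $H$. The closed walk gives a period, so $w$ is non-negative on it. This bounds $-w\cdot\Psi(\pi)$.

Suppose that $Z$ has no such cycle. Decompose the walk into a simple path and simple cycles. At most $\ell+|Z|$ of the cycles have negative weight. The others have weight zero, so $w$ is non-negative on them. Again $-w\cdot\Psi(\pi)$ is bounded.

Finally, $r$ is definable by Fact 1. The flat arcs therefore form a periodic set, and Fact 1 applied to this set shows that $h$ is definable. ∎

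**Theorem 3.** For every FMP $\Phi$, the following are equivalent.

1. $K=\{0\}$.
2. $\Phi$ has a definable separable ranking function into lexicographic $\mathbb N^k$, with $k\le3(|\mathcal V||E|+1)$.
3. $\Phi$ has a separable ranking function into some rank domain.

These conditions can be decided in time polynomial in $|\Phi|$ and $M$.

*Proof.* The last assertion follows from Lemma 1(c) and Theorem 2. Clearly (2) implies (3).

*(3) implies (1).* Suppose that $0\neq\varphi\in K$. After scaling, $\varphi$ is for each $x$ the sum of the Parikh vectors of a finite list of periods of $G_x$. For each listed period $\rho$, take a path labeled $\rho^\omega$ and place a token at each of its first $|\rho|$ positions. In each round, move every token forward by one arc.

In each round and for each $x$, exactly $\varphi(e)$ tokens in $G_x$ take an arc labeled $e$. We can therefore partition the moves into groups that have a common label and contain one move for each variable. Each group is a locally reachable step of $\Phi$.

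Add up the values of the functions $f_x$ at all tokens. This total decreases strictly in every round, because the contribution of each group does. This contradicts well-foundedness.

*(1) implies (2).* We prove a more general claim. Let $(H_x)_{x\in\mathcal V}$ be periodic sets with $\bigcap_xK(H_x)=\{0\}$, and let $d=\sum_x\dim C(H_x)$. Then there are definable maps $f_x:Q\times\mathbb N\to\mathbb N^{3(d+1)}$ whose sum decreases on every step whose arcs all lie in the respective sets $H_x$. Taking $H_x=G_x$ gives (2), since $d\le|\mathcal V||E|$.

We use induction on $d$. Consider the following finite system in rational unknowns:
$$\varphi=\sum_{g\in\mathcal C(H_x)}\lambda_{x,g}\,g+\sum_{u\in\mathcal U(H_x)}\mu_{x,u}\,u\quad(x\in\mathcal V),$$
$$\lambda_{x,g}\ge1,\qquad\mu_{x,u}\ge0,\qquad\varphi\ge0,\qquad\sum_e\varphi(e)\ge1.$$
By Lemma 5, a solution would give a non-zero vector in every $K(H_x)$. So the system is infeasible.

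Apply Farkas' lemma, with multipliers $w_x$ for the equations and $\theta$ for the last inequality. After scaling, we obtain $w_x\in\mathbb Z^E$ and an integer $\theta\ge0$ such that:

- (i) $w_x$ is non-negative on all members of $\mathcal C(H_x)$ and $\mathcal U(H_x)$;
- (ii) $\sum_xw_x(e)\le-\theta$ for every edge $e$;
- (iii) $\theta+\sum_x\sum_{g\in\mathcal C(H_x)}w_x\cdot g>0$.

By (i) and Lemma 5(b), $w_x$ is non-negative on $K(H_x)$. Let $r_x$ and $h_x$ be the functions given by Lemma 6, and let
$$F_0(q,s)=\sum_x(r_x,h_x)(q,s(x))\in\mathbb N^3.$$

Consider a step along $e$ whose arcs lie in the sets $H_x$. If one of its arcs is not flat, then $F_0$ decreases. If all are flat, the first two components of $F_0$ are unchanged, and the third changes by at most $\sum_xw_x(e)\le-\theta$. If $\theta>0$, then $F_0$ padded with zeros proves the claim.

Suppose that $\theta=0$. Let $H'_x$ consist of the flat arcs of $H_x$ along which $h_x$ changes by exactly the value of $w_x$ on the label. These sets are definable, hence periodic, and $\bigcap_xK(H'_x)=\{0\}$. Each step under consideration either decreases $F_0$, or preserves $F_0$ and has all its arcs in the sets $H'_x$.

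Along a closed path in $H'_x$, the changes of $h_x$ sum to zero. Hence
$$C(H'_x)\subseteq C(H_x)\cap w_x^\perp.$$
By (iii) and Lemma 5(a), some $w_x$ is not orthogonal to $C(H_x)$. So $\sum_x\dim C(H'_x)<d$; in particular, this case cannot occur when $d=0$. Append to $(r_x,h_x)$ the functions given by the induction hypothesis for $(H'_x)$, and pad with zeros if necessary. ∎

We can now state the main result.

**Theorem 4.** On every FMP $\Phi$, the projection sieve runs in time polynomial in $|\Phi|$ and $M$, and it has the following properties.

- (a) *Soundness.* If it returns "terminating", then all executions of $\Phi$ are finite.
- (b) *Completeness.* Suppose that at most one variable is tested. Alternatively, suppose that $Q_0=Q$ and that the edges within each strongly connected component of the control graph test at most one variable. Then $S^*$ is exactly the set of edges that some execution uses infinitely often. In particular, the algorithm returns "terminating" if and only if $\Phi$ is terminating.
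- (c) *Scope.* It returns "terminating" whenever $\Phi$ has a separable ranking function, and whenever $\Phi^a$ is terminating for some anchor $a$. In particular, it does so whenever the hierarchical sieve does.

*Proof.* The time bound is Theorem 2, and (a) follows from Theorem 1.

For (b), Theorem 1 gives one inclusion. For the other, let $e\in S^*$. Since $S^*=W_a(S^*)$ for every anchor $a$, the edge $e$ occurs in a witness for each anchor. If at most one variable is tested, then $\Phi=\Phi^a$ for some $a$, and Lemma 1(b) gives an execution that uses $e$ infinitely often.

Under the alternative hypothesis, $e$ lies on a closed walk, and hence within one component. Let $a$ be the variable tested in this component, or $\circ$ if there is none. A witness $\rho$ for $a$ that contains $e$ stays within the component. Start at the first vertex of a path of $G_a$ labeled $\rho^\omega$, with all other variables large. As in Lemma 1, this gives an infinite execution that uses $e$ infinitely often.

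For (c), a separable ranking function gives $K=\{0\}$ by Theorem 3, so there are no witnesses. If $\Phi^a$ terminates, then Lemma 1(b) shows that there is no witness for $a$. In both cases $S^*=\emptyset$.

Finally, the hierarchical sieve uses only the non-negativity conditions. If it returns "terminating", then the policy with only these conditions terminates, by the soundness theorem of Srivastava (2023, Sec. 5.1). Hence $\Phi^\circ$ terminates. ∎

### 5.2 Scope and Limits of the Test

The next example shows that the test can combine conditions on several variables.

**Example 2.** Let $Q_0=\{q_0\}$, and take the following edges.

| Edge | Control | Condition | Effect |
|---|---|---|---|
| $e_1$ | $q_0\to q_0$ | $y\ge2$ | $x+2,\ y-2$ |
| $e_2$ | $q_0\to q_1$ | $y=0$ | $x+1$ |
| $e_3$ | $q_0\to q_1$ | $y=1$ | $y-1$ |
| $e_4$ | $q_1\to q_1$ | $x\ge2$ | $x-2,\ y+2$ |
| $e_5$ | $q_1\to q_0$ | $x=0$ | $y+2$ |
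| $e_6$ | $q_1\to q_0$ | $x=1,\ y\ge2$ | $x-1,\ y-2$ |

Erasing the upper bounds on $x$ allows the execution $(e_2e_5e_1)^\omega$. Erasing those on $y$ allows $(e_3e_5)^\omega$. Thus any sound test that ignores the upper bounds on either variable must fail, including the hierarchical sieve and the tests for vector addition systems.

There is also no ranking function that is non-decreasing in $x$ and $y$. The steps $(q_0,0,0)\to(q_1,1,0)$ and $(q_1,0,0)\to(q_0,0,2)$ both occur in executions, and such a function cannot decrease on both. This excludes lexicographic linear functions with non-negative coefficients.

However, $K=\{0\}$. To see this, let $\varphi\in K$. In $G_y$, the value is even forever after the first use of $e_2$ or $e_3$, so $\varphi(e_3)=0$. In $G_x$, the value is zero after $e_5$ or $e_6$. If $e_3$ is not used afterwards, the value is odd at every later visit to $q_1$, so $\varphi(e_5)=0$.

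Flow conservation now gives $\varphi(e_2)=\varphi(e_6)$, and hence $0\le(D_x+D_y)\cdot\varphi=-2\varphi(e_6)$. So $\varphi$ is supported on $\{e_1,e_4\}$. Over these edges, the periods of $G_x$ are powers of $e_1$ and those of $G_y$ are powers of $e_4$. Hence $\varphi=0$, and the projection sieve returns "terminating".

Anchors make the test strictly stronger than separable ranking functions.

**Example 3.** Take one control state with two loops. The loop $e_1$ requires $x=0$ and moves one unit from $z$ to $y$. The loop $e_2$ requires $x=1$ and moves one unit from $y$ to $z$. Then $\Psi(e_1e_2)\in K$, so there is no separable ranking function. But the periods of $G_x$ are powers of $e_1$ or of $e_2$, and none of them is a witness. The algorithm returns "terminating".

The two restrictions in Theorem 4 are needed, for classical reasons.

**Proposition 1.**

- (a) Termination is undecidable for FMPs with two tested variables and $M=1$.
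- (b) With effects in binary, termination is coNP-hard for FMPs with one variable.

*Proof.* Halting of two-counter machines started with both counters at zero is undecidable (Minsky, 1967). Such a machine is an FMP with unit effects. For (a), add a new initial state whose only edge requires both counters to be zero and leads to the start of the machine.

For (b), take an instance $c_1,\dots,c_k,t$ of subset sum. The policy first requires $x=0$. For each $i$ in turn, it then adds either $c_i$ or $0$. Finally it subtracts $t$ and enters a loop that requires $x=0$ and has no effect. It is non-terminating exactly when some subset sums to $t$. ∎

Thus no algorithm is sound and complete for two tested variables. Unless P = NP, the dependence on $M$ cannot be replaced by a polynomial in $\log M$.

## 6. Conclusions

We presented a sound termination test for finite-memory policies with deterministic effects that uses both lower and upper bounds in edge conditions. The test is polynomial when the effects on tested variables are unary, and it is complete for one tested variable. It accepts every policy that has a separable ranking function, and the existence of such a function is characterized by the intersection of the cones of the projections.

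We have not implemented the test, and we prove no polynomial bound on the size of the ranking functions in Theorem 3. We also leave open the exact complexity for one tested variable with binary effects. Extensions to recursive plans, and the use of $S^*$ to guide the repair of learned policies, are natural next steps.
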